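\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem*{theo*}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newtheorem*{ex*}{Example}

\newcommand{\ca}{{\mathcal A}}
\newcommand{\cf}{{\mathcal F}}
\newcommand{\ci}{{\mathcal I}}
\newcommand{\cp}{{\mathcal P}}
\newcommand{\cj}{{\mathbb J}}
\newcommand{\bF}{{\mathbf F}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\G}[1]{\ensuremath{(\mathrm{G}_{#1})}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title[Generalized entropies of order statistics]{Which entropies does the
maximum entropy copula of order statistics keep finite?}
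\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Among the ordered random vectors $X_1\leq\dots\leq X_d$ with given marginals,
Butucea, Delmas, Dutfoy and Fischer found an explicit one whose copula has
maximal Shannon entropy. We determine for which doubling weights $\psi$ its
copula density $c$ makes $\int c\,\psi(c)$ finite whenever some competitor does.
In dimension $2$, this class contains the weights of all R\'enyi entropies of
finite order $p>1$. In dimension $3$, it is given by
$\psi(t\psi(t))=O(\psi(t))$, and in each dimension $d\geq4$ by
$\psi(t^2)=O(\psi(t))$. For $d\geq 3$, the last condition is also necessary and
sufficient for the direct analogue of their integral criterion to be valid.
Finally, for all $d$ and $p>1$, we compute the supremum of the exponents $q$
such that an $L^p$ bound on a competing copula density implies an $L^q$ bound on
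the maximum entropy one, uniformly in the marginals.
\end{abstract}

\maketitle

\section{Introduction}

Random vectors with almost surely ordered components describe sorted samples,
successive failure times, and physical parameters tied by inequalities. Often
the distribution of each component is known, but not the joint distribution. The
ordering then restricts the possible copulas. The link between the copula of
order statistics and marginal distributions is examined by Navarro and
Spizzichino~\cite{NS}. Lebrun and Dutfoy~\cite{LD} construct copulas of ordered
vectors with prescribed marginals, and Jaworski and Rychlik~\cite{JR}
characterize the marginals of the order statistics of an absolutely continuous
copula. The least informative choice in the sense of Shannon entropy was found
by Butucea, Delmas, Dutfoy and Fischer~\cite{BDDF}, building on their work on
diagonal sections~\cite{BDDF0}. The bivariate case was also treated by Arnold,
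Molchanov and Ziegel~\cite{AMZ}.

Let us recall this result. Let $\bF=(\bF_i,1\leq i\leq d)$ be the marginal
cumulative distribution functions (cdf's) of an absolutely continuous ordered
vector. Let $\mu_i$ be the measure with cdf $\bF_i$, and set
$\mu=\mu_1\otimes\dots\otimes\mu_d$ and $w_i=\bF_{i-1}-\bF_i$. We write
$\ca(\bF)$ for the set of densities with respect to $\mu$ of the ordered vectors
with marginals $\bF$. Up to a change of variables, these are their copula
densities. By~\cite{BDDF}, the function
\[
 c_\bF(x)=\prod_{i=2}^d\frac1{w_i(x_i)}
 \exp\left(-\int_{x_{i-1}}^{x_i}\frac{d\mu_i}{w_i}\right)
 \ind_{\{x_{i-1}\leq x_i,\ w_i>0\text{ on }[x_{i-1},x_i]\}}
\]
belongs to $\ca(\bF)$, and we have, in $[0,+\infty]$:
\begin{equation}\label{eq:shannon}
 \min_{c\in\ca(\bF)}\int c\log c\,d\mu=\int c_\bF\log c_\bF\,d\mu
 =\sum_{i=2}^d\int\log(1/w_i)\,d\mu_i-(d-1).
\end{equation}
Thus one explicit density decides whether a finite entropy can be achieved, and
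the answer can be read from the consecutive pairs of marginals.

We determine how far these two facts extend when the logarithm is replaced by
another weight. By a \emph{weight} we mean a continuous, non-decreasing,
unbounded function $\psi:[0,\infty)\to[1,\infty)$ which is doubling, that is,
$\psi(2t)/\psi(t)$ is bounded. We set:
\[
 \ci_\psi(c)=\int c\,\psi(c)\,d\mu
 \quad\text{and}\quad
 \cj_\psi(\bF)=\sum_{i=2}^d\int\psi(1/w_i)\,d\mu_i .
\]
Finite Shannon entropy of the copula corresponds to $\psi(t)=\log(\mathrm e+t)$,
and finite R\'enyi entropy of order $p>1$ to $\psi(t)=1+t^{p-1}$. Functionals of
this type are used to select copulas by Pougaza and Mohammad-Djafari~\cite{PM},
to regularize transport problems by Lorenz and Mahler~\cite{LM}, and to measure
dependence by Butucea, Delmas, Dutfoy and Schoonaert~\cite{BDDS}. We know of no
earlier comparison between $c_\bF$ and the other elements of $\ca(\bF)$ for such
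functionals, apart from \eqref{eq:shannon}.

Our first result gathers Theorems~\ref{theo:class} and~\ref{theo:crit}. A
function $\theta$ on $[1,\infty)$ is called almost decreasing if
$\theta(t)/\theta(s)$ is bounded on $\{1\leq s\leq t\}$.

\begin{theo*}
Let $\psi$ be a weight and $d\geq2$. The implication
\[
 \inf_{c\in\ca(\bF)}\ci_\psi(c)<\infty\ \Longrightarrow\ \ci_\psi(c_\bF)<\infty
\]
holds for all $\bF$ as above if and only if:
\begin{itemize}
\item for $d=2$, the function $\psi(t)/t$ is bounded away from $0$ or almost
decreasing on $[1,\infty)$;
\item for $d=3$, we have $\psi(t\psi(t))=O(\psi(t))$;
\item for $d\geq4$, we have $\psi(t^2)=O(\psi(t))$.
\end{itemize}
For $d\geq3$, the finiteness of the infimum is equivalent to that of
$\cj_\psi(\bF)$ for all $\bF$ if and only if $\psi(t^2)=O(\psi(t))$.
\end{theo*}

So both facts extend to all powers of the logarithm when $d\geq 3$. For
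$\psi(t)=\exp((\log(1+t))^\beta)$ with $0<\beta\leq1$, the implication always
holds in dimension $2$, holds in dimension $3$ exactly when $\beta\leq1/2$, and
never holds in higher dimension. For R\'enyi entropies of finite order $p>1$ it
holds only in dimension $2$.

Our second result, Theorem~\ref{theo:renyi}, measures the loss on the R\'enyi
scale. Let $D_p(c)=\frac1{p-1}\log\int c^p\,d\mu$ and
$D_\infty(c)=\log\|c\|_\infty$. For $1<p\leq\infty$, define $q_d(p)$ by:
\begin{equation}\label{eq:q}
 \frac1{q_d(p)-1}=\left\lfloor\frac d2\right\rfloor
 \max\left(1,\frac1{p-1}\right)+\left\lfloor\frac{d-1}2\right\rfloor .
\end{equation}

\begin{theo*}
If $1<q<q_d(p)$, then
$D_q(c_\bF)\leq\lfloor d/2\rfloor D_p(c)+C(d,p,q)$ for all $\bF$ and all
$c\in\ca(\bF)$, and the factor $\lfloor d/2\rfloor$ cannot be lowered. If
$q>q_d(p)$, then $D_q(c_\bF)$ can be arbitrarily large, as $\bF$ varies, while
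$D_p(c)$ stays bounded.
\end{theo*}

Notice that $q_d(p)=d/(d-1)$ for all $p\geq2$, including $p=\infty$. The next
example shows the basic obstruction.

\begin{ex*}
Let $d=2$ and $0<a<1/2$. Let $\mu_1$ spread the masses $1/2$, $a$, $1/2-a$
uniformly over $[0,1]$, $[2,3]$, $[4,5]$, and let $\mu_2$ spread the masses
$1/2-a$, $a$, $1/2$ uniformly over $[1,2]$, $[3,4]$, $[5,6]$. The function equal
to $2$ on $[0,1]\times[1,4]$ and on $[2,5]\times[5,6]$, and to $0$ elsewhere,
belongs to $\ca(\bF)$. It never pairs the two intervals of mass $a$. In
contrast, $c_\bF=1/(2a)$ on $[2,3]\times[3,4]$. Hence
$\int c_\bF^q\,d\mu\geq2^{-q}a^{2-q}$, which is unbounded as $a\to0$ if $q>2$.
\end{ex*}

The positive results come from two lower bounds, valid for every ordered vector
with marginals $\bF$. The first concerns two consecutive components and follows
from a differential inequality. The second concerns three consecutive components
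and follows from the construction of a test function. The negative results come
from two families of marginals. One chains the obstruction above along the $d$
components, and the other places obstructions at a lacunary sequence of scales.
Besides the description of $c_\bF$ in~\cite{BDDF}, we borrow three classical
devices: the integration by parts behind Hardy's inequality, the Vitali covering
lemma, and ordinal sums of copulas, see Nelsen~\cite{N}.

Section~\ref{sec:not} fixes the notations. The lower bounds are stated in
Section~\ref{sec:lower} and the examples are built in Section~\ref{sec:stair}.
Section~\ref{sec:main} derives the main theorems. The proofs of the two lower
bounds are given in Section~\ref{sec:proofs}, and Section~\ref{sec:overview}
lists the notations.

\section{Notations and definitions}\label{sec:not}

\subsection{Order statistics and their densities}
Let $d\geq2$. A random vector $X$ is \emph{ordered} if a.s.\
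$X_1\leq\dots\leq X_d$. As in~\cite{BDDF}, $\cf_d^0$ is the set of $d$-tuples of
marginal cdf's of absolutely continuous ordered vectors. We keep the notations
$\mu_i$, $\mu$, $w_i$ and $\ca(\bF)$ of the introduction.
By~\cite[Lemma~3.17]{BDDF}, absolutely continuous cdf's
$\bF_1\geq\dots\geq\bF_d$ form an element of $\cf_d^0$ if and only if $w_i>0$
$\mu_i$-a.e.\ for all $2\leq i\leq d$.

Let $\bF\in\cf_d^0$. Every ordered vector $X$ with marginals $\bF$ satisfies:
\begin{equation}\label{eq:flux}
 \P(X_{i-1}\leq z<X_i)=w_i(z),\quad z\in\R .
\end{equation}
The function $w_i$ is absolutely continuous and vanishes at $\pm\infty$, so
$\int h(w_i)\,dw_i=0$ for every continuous $h$. Since $dw_i=d\mu_{i-1}-d\mu_i$,
we get:
\begin{equation}\label{eq:equi}
 w_i\text{ has the same distribution under }\mu_{i-1}\text{ and under }\mu_i .
\end{equation}
In particular, for $2\leq i\leq d-1$, the function
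\[
 W_i=\frac1{w_iw_{i+1}}
\]
is $\mu_i$-a.e.\ finite. The change of variables $u_i=\bF_i(x_i)$ maps $\mu$ to
the Lebesgue measure on $[0,1]^d$ and is invertible up to null sets. We refer to
the $u_i$ as \emph{copula coordinates}, and use the same letter for a function
in both systems of coordinates. The length of an interval $I$ is $|I|$.

\subsection{The maximum entropy density}
We have $c_\bF(x)=\prod_{i=2}^dk_i(x_{i-1},x_i)$, where:
\begin{equation}\label{eq:k}
 k_i(x,y)=\frac1{w_i(y)}\exp\left(-\int_x^y\frac{d\mu_i}{w_i}\right)
 \ind_{\{x\leq y,\ w_i>0\text{ on }[x,y]\}} .
\end{equation}
We use from~\cite[Proposition~5.1 and Remark~5.5]{BDDF} that
$c_\bF\in\ca(\bF)$ for every $\bF\in\cf_d^0$. (The open interval $(x,y)$ is used
there, which changes \eqref{eq:k} on a null set only.) Applied to a pair, this
gives $k_i\in\ca(\bF_{i-1},\bF_i)$. Thus a vector $X$ with density $c_\bF$ is a
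Markov chain, and $(X_{i-1},X_i)$ has density $k_i$.

If $w_i>0$ on $[x,y]$ and $z\in[x,y]$, then
$\log(w_i(z)/w_i(y))\leq\int_z^yd\mu_i/w_i$. Therefore:
\begin{equation}\label{eq:kbound}
 k_i(x,y)\leq\frac1{w_i(z)}\quad\text{for all }z\in[x,y].
\end{equation}
In particular:
\begin{equation}\label{eq:kk}
 k_i(x_{i-1},x_i)\,k_{i+1}(x_i,x_{i+1})\leq W_i(x_i).
\end{equation}

\subsection{Generalized entropies}
We define $\ci_\psi(c)=\int c\,\psi(c)\,d\mu$ for any non-decreasing function
$\psi\geq0$ on $[0,\infty)$. For a weight $\psi$, we set $\theta(t)=\psi(t)/t$
for $t\geq1$ and consider the growth conditions:
\begin{itemize}
\item[\G2] $\inf\theta>0$, or $\theta$ is almost decreasing;
\item[\G3] there is $K$ such that $\psi(t\psi(t))\leq K\psi(t)$ for all $t\geq1$;
\item[\G4] there is $K$ such that $\psi(t^2)\leq K\psi(t)$ for all $t\geq1$.
\end{itemize}
Under \G4, $\psi$ grows at most like a power of the logarithm. Then
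$\psi(t)\leq t$ for large $t$, so \G4 implies \G3. Under \G3, we get by
induction on $n$:
\begin{equation}\label{eq:iter}
 \psi(t\psi(t)^n)\leq K^n\psi(t),\quad t\geq1 .
\end{equation}

The R\'enyi divergence $D_p(c)$ is non-negative and non-decreasing in $p$, tends
to $D_\infty(c)$ as $p\to\infty$, and does not increase when $c$ is replaced by
the density of a sub-vector, see van Erven and Harremo\"es~\cite{EH}. We do not
assume that $t\psi(t)$ is convex, and the next lemma replaces Jensen's
inequality. From now on, $C$ denotes finite positive constants which depend only
on $d$ and $\psi$, or on $d$, $p$ and $q$.

\begin{lem}\label{lem:jensen}
Let $\psi$ be a weight. If $f\geq0$ has integral $m$ on a set of measure at most
$\alpha$, then the integral of $f\psi(f)$ on this set is at least
$\frac m2\psi(\frac m{2\alpha})$. In particular, if $c\in\ca(\bF)$ and $c'$ is
the density of a sub-vector, then $\ci_\psi(c')\leq C\,\ci_\psi(c)$.
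\end{lem}

\begin{proof}
The points where $f<m/(2\alpha)$ contribute at most $m/2$ to the integral of
$f$. This gives the first claim. For the second, fix the coordinates of the
sub-vector, apply the first claim in the other coordinates with $\alpha=1$, and
use that $\psi$ is doubling.
\end{proof}

\section{Lower bounds for order statistics with given marginals}\label{sec:lower}

In dimension $2$, the density $c_\bF$ is optimal up to an absolute constant for
all concave $\psi$ at once. The proof is given in Section~\ref{sec:proof-pair}.

\begin{prop}\label{prop:pair}
Let $\bF\in\cf_2^0$ and $c\in\ca(\bF)$. For every concave non-decreasing
function $\psi\geq0$ on $[0,\infty)$, we have
$\ci_\psi(c)\geq\ci_\psi(c_\bF)/48$.
\end{prop}

In dimension $3$, the set where $w_2w_3$ is small forces every ordered vector to
charge a test function of small norm. The proof is given in
Section~\ref{sec:proof-triple}.

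\begin{prop}\label{prop:triple}
Let $\bF\in\cf_3^0$ and $0<\epsilon\leq1$. There exists a measurable function
$g:\R^3\to[0,1]$ such that $\int g^2\,d\mu\leq5\epsilon$ and, for all
$c\in\ca(\bF)$:
\[
 \mu_2(w_2w_3\leq\epsilon)\leq160\int cg\,d\mu+40\sqrt\epsilon .
\]
\end{prop}

\begin{cor}\label{cor:triple}
Let $d\geq3$, $\bF\in\cf_d^0$, $c\in\ca(\bF)$ and $2\leq i\leq d-1$.
\begin{itemize}
\item[(a)] For $1<p\leq2$ and $t>0$, we have
$\mu_i(W_i\geq t)\leq400\,\big(\mathrm e^{D_p(c)}/t\big)^{1-1/p}$.
\item[(b)] If the weight $\psi$ satisfies \G3, then
$\int\psi(W_i)\,d\mu_i\leq C\,\ci_\psi(c)$.
\end{itemize}
\end{cor}

\begin{proof}
Passing to the sub-vector with indices $i-1,i,i+1$, we may assume that $d=3$ and
$i=2$. For $t\geq1$, let $g$ be given by Proposition~\ref{prop:triple} with
$\epsilon=1/t$. Notice that $160\sqrt5+40\leq400$.

Part (a) is trivial for $t<1$. For $t\geq1$, since $g^{p/(p-1)}\leq g^2$,
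H\"older's inequality gives $\int cg\,d\mu\leq\|c\|_p(5/t)^{1-1/p}$. We conclude
using $\|c\|_p=\mathrm e^{(1-1/p)D_p(c)}\geq1$ and $1-1/p\leq1/2$.

For (b), let $X$ have density $c$, and let $\lambda\geq1$. As
$\int c^2\ind_{\{c\leq\lambda\}}d\mu\leq\lambda$, the Cauchy-Schwarz inequality
gives $\int cg\,d\mu\leq\P(c(X)>\lambda)+\sqrt{5\lambda/t}$. Hence:
\begin{equation}\label{eq:tail}
 \mu_2(W_2\geq t)\leq160\,\P(c(X)>\lambda)+400\sqrt{\lambda/t}.
\end{equation}
For $y\geq\psi(1)$, let $\lambda\geq 1$ be the largest solution of
$\psi(\lambda)=y$, and take $t=\lambda y^4$. By \eqref{eq:iter}, we have
$\psi(t)\leq K^4y$. So \eqref{eq:tail} yields:
\[
 \mu_2\big(\psi(W_2)>K^4y\big)\leq160\,\P\big(\psi(c(X))>y\big)+400/y^2 .
\]
Integrate over $y\geq\psi(1)$ and use $\ci_\psi(c)\geq1$.
\end{proof}

\section{Order statistics with staircase marginals}\label{sec:stair}

\subsection{Staircases}
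It is convenient to prescribe the order constraints in copula coordinates.

\begin{defi}\label{defi:stair}
A \emph{staircase} is a non-decreasing left-continuous function
$\phi:(0,1]\to(0,1]$ such that $\phi(v)\geq v$ for all $v$, and which takes
finitely many values on $[\eta,1]$ for each $\eta>0$. Its \emph{steps} are the
maximal intervals $(v_0,v_1]$ on which it is constant. We set $\phi(0)=0$.
\end{defi}

\begin{lem}\label{lem:stair}
Let $\phi_2,\dots,\phi_d$ be staircases. There exists $\bF\in\cf_d^0$, with
marginal densities bounded by $d$ and supported in $[0,1]$, such that the
following holds a.e.\ in copula coordinates, for $2\leq i\leq d$.
\begin{itemize}
\item[(a)] We have $x_{i-1}\leq x_i$ if and only if $u_{i-1}\leq\phi_i(u_i)$.
Moreover $w_i(x_i)=\phi_i(u_i)-u_i$.
\item[(b)] Let $(v_0,v_1]$ be a step of $\phi_i$ with value $\beta$, and
$v\in(v_0,v_1]$. Then $k_i(u,v)\leq1/(\beta-v_0)$, with equality if
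$\phi_i(v_0)<u\leq\beta$.
\end{itemize}
\end{lem}

\begin{proof}
Take $d$ copies of $(0,1]$. Cut the $i$-th copy at the endpoints of the steps of
$\phi_i$ (if $i\geq2$) and at the points of the closure of the range of
$\phi_{i+1}$ (if $i<d$). This gives countably many intervals, which we call
cells. To a cell of the $i$-th copy with right endpoint $v$, attach the word
$\omega_i(v)$, where $\omega_1(v)=(v)$ and
$\omega_i(v)=(\omega_{i-1}(\phi_i(v)),v)$. Order all the cells by the
lexicographic order of their words, a word coming before its extensions. By
induction, each $\omega_i$ is increasing. Hence the cells of one copy keep their
natural order, and a cell $A$ of copy $i-1$ precedes a cell $A'$ of copy $i$ if
and only if $\sup A$ is at most the value of $\phi_i$ on $A'$.

Shrink the cells by the factor $d$ and place them in $[0,1]$ in this order, each
starting at the sum of the shrunken lengths of its predecessors. Let $\mu_i$
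have density $d$ on the cells of copy $i$. Then (a) holds, and so $w_i>0$
$\mu_i$-a.e. On a component of the open set $\{w_i<0\}$ the measure $\mu_i$
would vanish, so $w_i$ would be non-decreasing there and start from $0$, which
is impossible. Thus $w_i\geq0$ and $\bF\in\cf_d^0$.

For (b), we may assume $u\leq\beta$. Let $x$ and $y$ correspond to $u$ and $v$.
The point $x$ precedes all the cells of the step, so:
\[
 \int_x^y\frac{d\mu_i}{w_i}\geq\int_{v_0}^v\frac{ds}{\beta-s}
 =\log\frac{\beta-v_0}{\beta-v}\cdot
\]
As $w_i(y)=\beta-v$, this gives the inequality. If $u>\phi_i(v_0)$, then $x$
also follows all the cells of the earlier steps. The display is then an
equality, and $w_i\geq\min(u-v_0,\beta-v)>0$ on $[x,y]$.
\end{proof}

Let $\cp$ be a partition of $(0,1]$ into left-open, right-closed intervals which
accumulate at most at $0$. We denote by $\phi_\cp$ the staircase which maps each
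$I\in\cp$ to its right endpoint, and we set:
\[
 \pi_\cp=\sum_{I\in\cp}|I|^{-1}\ind_{I\times I}.
\]
This is a copula density, and $\pi_\cp(u,v)=0$ unless $u\leq\phi_\cp(v)$.

\subsection{A chain of obstructions}
In the first family of examples, $c_\bF$ charges a set on which all the factors
$k_i$ are large, while a competitor has at most one large factor at a time.

\begin{prop}\label{prop:chain}
Let $0\leq m\leq\lfloor d/2\rfloor$ be an integer and $n=d-1-m$. Let
$(\ell_j,a_j,b_j)_{j\geq1}$ be a finite or infinite sequence of triples of
positive numbers such that $\ell_0=1-\sum_{j\geq1}\ell_j\geq0$, $a_j\leq1/(4d)$,
and $a_j/b_j$ is an integer. There exist $\bF\in\cf_d^0$ and $c\in\ca(\bF)$ such
that, for every non-decreasing $\psi\geq0$:
\begin{align*}
 \ci_\psi(c_\bF)&\geq2^{-n}\sum_{j\geq1}\ell_ja_j\,
 \psi\big(\ell_j^{1-d}(2a_j)^{-n}b_j^{-m}\big),\\
 \ci_\psi(c)&\leq\ell_0\psi(\ell_0^{1-d})+\sum_{j\geq1}\ell_j
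 \Big[\psi\big(4^d\ell_j^{1-d}\big)
 +m\,a_j\,\psi\big(4^d\ell_j^{1-d}/b_j\big)\Big].
\end{align*}
The term with $\ell_0$ is omitted if $\ell_0=0$.
\end{prop}

\begin{proof}
We first treat a single triple $(1,a,b)$. Let $B=\{2,4,\dots,2m\}$, which is
empty if $m=0$. Set $z_1=1/2$ and, for $i\geq2$, set $z_i=z_{i-1}$ if $i\in B$
and $z_i=z_{i-1}-a$ otherwise. Then $1/4\leq z_i\leq1/2$. Let
$S_i=(z_i,z_i+a]$. For $2\leq i\leq d$, define a partition $\cp_i$ and a
staircase $\phi_i$ as follows.
\begin{itemize}
\item If $i\in B$, then $\cp_i$ consists of $(0,z_i]$, of $(z_i+a,1]$, and of
$a/b$ intervals of length $b$ covering $S_i=S_{i-1}$. We take
$\phi_i=\phi_{\cp_i}$.
\item If $i\notin B$, write $z=z_{i-1}$. Then $\cp_i=\{(0,z],(z,1]\}$, and
$\phi_i$ equals $z$ on $(0,z-a]$, $z+a$ on $S_i=(z-a,z]$, and $1$ on $(z,1]$.
\end{itemize}
Let $\bF$ be given by Lemma~\ref{lem:stair}.

Consider the set of $u\in S_1\times\dots\times S_d$ such that, for all $i\in B$,
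$u_{i-1}$ and $u_i$ lie in the same element of $\cp_i$. Its volume is
$a^d(b/a)^m$. By Lemma~\ref{lem:stair}(b), on this set $k_i=1/b$ for $i\in B$
and $k_i=1/(2a)$ for $i\notin B$. So $c_\bF=(2a)^{-n}b^{-m}$ there, and $c_\bF$
gives the set mass $2^{-n}a$. This is the first inequality.

Let $c(u)=\prod_{i=2}^d\pi_{\cp_i}(u_{i-1},u_i)$. It has uniform marginals, and
it belongs to $\ca(\bF)$ because $\phi_{\cp_i}\leq\phi_i$. Its $i$-th factor is
at most $4$, unless $i\in B$ and $u_i\in S_i$, in which case it is at most
$1/b$. We claim that if $c(u)>0$, then this exception occurs for at most one
index. Indeed, $z_l$ is an endpoint of an element of $\cp_{l+1}$, so $u_l>z_l$
implies $u_{l+1}>z_l\geq z_{l+1}$. If $i\in B$ and $u_i\in S_i$, we thus have
$u_l>z_l$ for all $l\geq i$. For $l\in B$ with $l>i$, we have $l-2\geq i$, hence
$u_{l-1}>z_{l-2}=z_l+a$. This forces $u_l>z_l+a$, so $u_l\notin S_l$. The claim
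follows, and gives $\ci_\psi(c)\leq\psi(4^d)+ma\,\psi(4^d/b)$.

In general, split $(0,1]$ from right to left into intervals $I_0,I_1,\dots$ of
lengths $\ell_0,\ell_1,\dots$. On $I_0$, take $\phi_i=1$, and take
$c=\ell_0^{1-d}$ on $I_0^d$. On $I_j$ with $j\geq1$, take affinely rescaled
copies of the staircases built from $(a_j,b_j)$, and on $I_j^d$ the rescaled
copy of $c$ with total mass $\ell_j$. Set $c=0$ elsewhere. In the computations
above, including those based on Lemma~\ref{lem:stair}(b), masses are multiplied
by $\ell_j$ and densities by $\ell_j^{1-d}$. It remains to sum over $j$.
\end{proof}

\subsection{A lacunary construction in dimension three}
When $\psi$ grows fast, the factors $\ell_j^{1-d}$ in
Proposition~\ref{prop:chain} are too costly. The second family avoids them.

\begin{prop}\label{prop:lac}
Let $t_0=T_0=1$. For $j\geq1$, let $t_j$ and $T_j$ be powers of $2$ with
$\min(t_j,T_j)\geq4\max(t_{j-1},T_{j-1})$, and let $0<e_j\leq1/T_j$ with
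$e_{j+1}\leq e_j/2$. There exist $\bF\in\cf_3^0$ and $c\in\ca(\bF)$ such that,
for every non-decreasing $\psi\geq0$:
\[
 \ci_\psi(c_\bF)\geq\frac1{16}\sum_{j\geq1}e_j\,\psi(t_jT_j/2),\qquad
 \ci_\psi(c)\leq\sum_{j\geq0}\frac{\psi(4t_j)}{T_j}
 +\sum_{j\geq1}e_j\,\psi(2t_{j-1}T_j).
\]
\end{prop}

\begin{proof}
Set $a_j=1/T_j$, $b_j=1/t_j$ and $S_j=(a_{j+1},a_j]$ for $j\geq0$, and
$E_j=(e_{j+1},e_j]$ for $j\geq1$. Define:
\[
 \phi_2(v)=b_j\lceil v/b_j\rceil\text{ on }S_j,\qquad
 \phi_3=2a_j\text{ on }E_j,\qquad\phi_3=1\text{ on }(e_1,1].
\]
On $S_j$ the values of $\phi_2$ lie in $[b_j,\max(a_j,b_j)]$, and we have
$\max(a_{j+1},b_{j+1})\leq\min(a_j,b_j)/4$. So $\phi_2$ and $\phi_3$ are
staircases. Let $\bF$ be given by Lemma~\ref{lem:stair}.

For a step $(v_0,v_1]\subset S_j$ of $\phi_2$ with value $\beta$, both
$\beta-v_0$ and $\beta-\phi_2(v_0)$ lie in $[b_j/2,b_j]$. By
Lemma~\ref{lem:stair}(b), for $u_2\in S_j$ we have $k_2(\cdot,u_2)\leq2t_j$, and
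$k_2(\cdot,u_2)\geq t_j$ on an interval of length at least $b_j/2$. The same
lemma gives $k_3\geq T_j/2$ on $(a_j/2,a_j]\times E_j$ for $j\geq1$. This
rectangle is contained in $S_j\times E_j$ and has area at least $a_je_j/4$.
Hence $c_\bF\geq t_jT_j/2$ on a set of volume at least $a_jb_je_j/8$. These sets
are disjoint, which proves the first inequality.

We now replace $k_3$ by another kernel $\kappa$. For $u_3\in E_j$, let
$\kappa(u_2,u_3)=T_j\ind_{(a_j,2a_j]}(u_2)$. The intervals $(a_j,2a_j]$ are
disjoint and $T_je_j\leq1$, so $h(u_2)=\int_0^{e_1}\kappa(u_2,u_3)\,du_3$ is at
most $1$. Also $\int_0^1h=e_1\leq1/4$. For $u_3>e_1$, let
$\kappa(u_2,u_3)=(1-h(u_2))/(1-e_1)\leq2$. Then $\kappa$ is a copula density
which vanishes unless $u_2\leq\phi_3(u_3)$. Thus
$c(u)=k_2(u_1,u_2)\kappa(u_2,u_3)$ belongs to $\ca(\bF)$.

The set $\{u_2\in S_j,\,u_3>e_1\}$ has mass at most $1/T_j$ under $c$, and
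$c\leq4t_j$ on it. The set $\{u_3\in E_j\}$ has mass at most $e_j$, and
$c\leq2t_{j-1}T_j$ on it, because $(a_j,2a_j]\subset S_{j-1}$. This proves the
second inequality.
\end{proof}

\begin{rem}\label{rem:lift}
These examples are supported in $[0,1]^d$. They can be lifted to any higher
dimension by taking $\mu_i$ uniform on $[i,i+1]$ for the new indices $i$. Then
$k_i=1$ a.e.\ for these indices, and $c$, viewed as a function of all the
variables, still belongs to $\ca(\bF)$. Neither $\ci_\psi(c)$ nor
$\ci_\psi(c_\bF)$ changes.
\end{rem}

\section{Generalized entropies of the maximum entropy copula}\label{sec:main}

\subsection{Classification of the weights}

\begin{theo}\label{theo:class}
Let $\psi$ be a weight and $d\geq2$. The following are equivalent.
\begin{itemize}
\item[(i)] For all $\bF\in\cf_d^0$, if some $c\in\ca(\bF)$ has
$\ci_\psi(c)<\infty$, then $\ci_\psi(c_\bF)<\infty$.
\item[(ii)] The weight $\psi$ satisfies \G{\min(d,4)}.
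\end{itemize}
Moreover, if (ii) holds, with $\theta$ almost decreasing in the case $d=2$, then
$\ci_\psi(c_\bF)\leq C\,\ci_\psi(c)$ for all $\bF\in\cf_d^0$ and $c\in\ca(\bF)$.
\end{theo}

\begin{proof}[Proof that (ii) implies (i), and of the uniform bound]
Let $c\in\ca(\bF)$.

\emph{Case $d=3$.} By \eqref{eq:kk} and Corollary~\ref{cor:triple}(b):
\begin{equation}\label{eq:three}
 \ci_\psi(c_\bF)\leq\int\psi(W_2)\,d\mu_2\leq C\,\ci_\psi(c).
\end{equation}

\emph{Case $d\geq4$.} The argument works for all $d\geq3$ under \G4. Iterating
\G4, we get $\psi(y_2\cdots y_d)\leq C\sum_i\psi(y_i)$ for $y_i\geq1$. By
\eqref{eq:kbound}, we have $c_\bF(x)\leq\prod_i1/w_i(x_i)$. Next,
$1/w_i\leq W_i$ for $i<d$, and \eqref{eq:equi} gives
$\int\psi(1/w_d)\,d\mu_d\leq\int\psi(W_{d-1})\,d\mu_{d-1}$. Since \G4 implies
\G3, Corollary~\ref{cor:triple}(b) applies. We obtain:
\begin{equation}\label{eq:four}
 \ci_\psi(c_\bF)\leq C\,\cj_\psi(\bF)\quad\text{and}\quad
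 \cj_\psi(\bF)\leq C\,\ci_\psi(c).
\end{equation}

\emph{Case $d=2$, with $\theta$ almost decreasing.} The function
$\tilde\psi(t)=\inf_{s\geq1}\psi(s)(1+t/s)$ is concave and non-decreasing.
Taking $s=\max(1,t)$ gives $\tilde\psi\leq C\psi$. Conversely, we have
$\psi(s)\geq\psi(t)$ if $s\geq t$, and $t\theta(s)\geq\psi(t)/C$ if
$1\leq s\leq t$. So $\psi\leq C\tilde\psi$. It remains to apply
Proposition~\ref{prop:pair} to $\tilde\psi$.

\emph{Case $d=2$, with $\inf\theta>0$.} Assume $\ci_\psi(c)<\infty$, so that
$c\in L^2(\mu)$. Write $w=w_2$, and let $X$ have density $c$. Let $J=(z_-,z_+)$
be a component of $\{w>0\}$, possibly unbounded. By \eqref{eq:flux}, the events
$\{X_1\in J\}$ and $\{X_2\in J\}$ coincide a.s. They have positive probability,
so the Cauchy-Schwarz inequality gives $\int_{J^2}c^2\,d\mu\geq1$. There are
thus finitely many components. As $c_\bF$ vanishes outside the squares $J^2$, it
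is enough to show that each square contributes a finite amount to
$\ci_\psi(c_\bF)$.

For $y\in J$, let $\alpha_i(y)=\mu_i((z_-,y])$, so that $w=\alpha_1-\alpha_2$.
The vector $X$ belongs to $(z_-,y]^2$ with probability $\alpha_2(y)$. By the
Cauchy-Schwarz inequality:
\[
 \alpha_2(y)\leq\alpha_1(y)\int_{(z_-,y]^2}c^2\,d\mu .
\]
The integral tends to $0$ as $y\downarrow z_-$. So there is $y_-\in J$ such that
$\alpha_1\leq2w$ on $(z_-,y_-]$. For $\mu_2$-a.e.\ $y$ in this interval,
$c(\cdot,y)$ has $\mu_1$-integral $1$ on $(z_-,y]$. Lemma~\ref{lem:jensen} then
gives:
\[
 \int_{z_-}^{y_-}\psi(1/w)\,d\mu_2\leq C\,\ci_\psi(c).
\]
By \eqref{eq:kbound}, the part of $J^2$ where $x_2\leq y_-$ has a finite
contribution. By symmetry, so has the part where $x_1\geq y_+$, for some
$y_+\in J$ which we may take larger than $y_-$. For the remaining pairs
$x_1\leq x_2$, the interval $[x_1,x_2]$ meets $[y_-,y_+]$. Then
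$c_\bF(x)\leq1/\min_{[y_-,y_+]}w<\infty$ by \eqref{eq:kbound}.
\end{proof}

\begin{proof}[Proof that (i) implies (ii)]
We assume that (ii) fails, and build $\bF$ and $c$ with $\ci_\psi(c)<\infty$ and
$\ci_\psi(c_\bF)=\infty$. We use the doubling property to discard constant
factors inside $\psi$.

\emph{Case $d=2$.} For each $j$ there are $1\leq s_j\leq t_j$ such that:
\[
 \theta(s_j)\leq2^{-j}\quad\text{and}\quad\theta(t_j)\geq2^j\theta(s_j).
\]
Indeed, if $\theta$ is unbounded, choose first $s_j$, using $\inf\theta=0$, and
then $t_j$. If $\theta$ is bounded, choose $s_j\leq t_j$ with
$\theta(t_j)/\theta(s_j)\geq2^j\sup\theta$. This is possible as $\theta$ is not
almost decreasing, and sufficient as $\sup\theta\geq1$. By the doubling
property, there is $j_0\geq2$ such that $t_j\geq8s_j$ for $j\geq j_0$.

Let $n_j=\lceil2^{-j}/\theta(s_j)\rceil$, so that
$2^{-j}\leq n_j\theta(s_j)\leq2^{1-j}$. Apply Proposition~\ref{prop:chain} with
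$m=0$ and, for each $j\geq j_0$, with $n_j$ copies of the triple
$(1/s_j,s_j/t_j,s_j/t_j)$. The total length is at most
$\sum_jn_j\theta(s_j)\leq1$. We get $\ci_\psi(c)<\infty$ from
$\sum_jn_j\theta(s_j)<\infty$, and $\ci_\psi(c_\bF)=\infty$ from
$n_j\theta(t_j)\geq1$.

\emph{Case $d=3$.} We claim that for every $M\geq1$ there are powers of $2$, say
$t,T\geq M$, such that:
\begin{equation}\label{eq:tT}
 T\geq M\psi(t)\quad\text{and}\quad\psi(tT)\geq M\max(T,\psi(T)).
\end{equation}
Suppose first that $\Theta=\sup\theta$ is finite. As \G3 fails and $\psi$ is
doubling, the ratio $\psi(t\psi(t))/\psi(t)$ is unbounded along the powers of
$2$. Choose $t\geq M$ for which it exceeds $2M^2\Theta$, and
$T\in[M\psi(t),2M\psi(t))$. Then $\psi(tT)\geq M\Theta T$, which gives
\eqref{eq:tT}. Suppose next that $\theta$ is unbounded, and fix $t\geq2M$. Since
$\psi$ is non-decreasing, the sequence $(\theta(t^n))_n$ is unbounded. So
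$\theta(t^{n+1})\geq\max(1,\theta(t^n))$ for infinitely many $n$. For such an
$n$, large enough, $T=t^n$ satisfies \eqref{eq:tT}.

Now choose $(t_j,T_j)$ recursively, satisfying \eqref{eq:tT} with $M=M_j$, and
set $e_j=1/\psi(t_jT_j)$. Then $e_jT_j$, $e_j\psi(T_j)$ and $\psi(t_j)/T_j$ are
all at most $1/M_j$. If $M_j$ is large enough in terms of the previous choices,
the hypotheses of Proposition~\ref{prop:lac} hold and:
\[
 \psi(4t_j)/T_j+e_j\,\psi(2t_{j-1}T_j)\leq2^{-j}.
\]
So $\ci_\psi(c)<\infty$. Since $e_j\psi(t_jT_j)=1$, we get
$\ci_\psi(c_\bF)=\infty$.

\emph{Case $d\geq4$.} By Remark~\ref{rem:lift} and the previous case, we may
assume that $d=4$ and that \G3 holds. As \G4 fails, there are integers $N_j$,
$j\geq1$, with $\psi(N_j)\geq2^j$ and $\psi(N_j^2)\geq2^j\psi(N_j)$. Apply
Proposition~\ref{prop:chain} with:
\[
 m=2,\quad\ell_j=2^{-j}/\psi(N_j),\quad a_j=1/16,\quad b_j=a_j/N_j .
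\]
Since $\ell_j\psi(N_j^2)\geq1$, we get $\ci_\psi(c_\bF)=\infty$. Since
$\ell_j^{-3}\leq\psi(N_j)^6$, inequality \eqref{eq:iter} gives
$\ell_j\psi(\ell_j^{-3}N_j)\leq K^62^{-j}$. Hence $\ci_\psi(c)<\infty$.
\end{proof}

\subsection{Integral criteria}

\begin{theo}\label{theo:crit}
Let $\psi$ be a weight.
\begin{itemize}
\item[(a)] Let $d\geq3$. The equivalence
\[
 \inf_{c\in\ca(\bF)}\ci_\psi(c)<\infty\iff\cj_\psi(\bF)<\infty
\]
holds for all $\bF\in\cf_d^0$ if and only if $\psi$ satisfies \G4.
\item[(b)] If $\psi$ satisfies \G3 and $\bF\in\cf_3^0$, then the infimum is
finite if and only if
\[
 \int\psi\left(\frac1{(\bF_1-\bF_2)(\bF_2-\bF_3)}\right)d\mu_2<\infty .
\]
\end{itemize}
\end{theo}

\begin{proof}
Part (b) follows from \eqref{eq:three}, and the sufficiency of \G4 from
\eqref{eq:four}. Assume now that the equivalence in (a) holds for all $\bF$. For
marginals given by Lemma~\ref{lem:stair}, we have:
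\begin{equation}\label{eq:Jstair}
 \cj_\psi(\bF)=\sum_{i=2}^d\int_0^1\psi\left(\frac1{\phi_i(v)-v}\right)dv .
\end{equation}
When all the $\phi_i$ equal $1$, the constant $1$ belongs to $\ca(\bF)$. So
$\int_0^1\psi(1/v)\,dv<\infty$, and therefore
$\theta(t)\leq\int_0^{1/t}\psi(1/v)\,dv\to0$ as $t\to\infty$.

Suppose that \G4 fails. For $j\geq2$, choose $t_j$ with $\theta(t_j)\leq2^{-j}$
and $\psi(t_j^2)\geq2^j\psi(t_j)$. Take $\lceil2^{-j}/\theta(t_j)\rceil$
intervals of length $1/t_j$ for each $j$. Their total length is at most $1$. Put
one more interval first if needed, and arrange them from right to left into a
partition $\cp$ of $(0,1]$. Then:
\begin{equation}\label{eq:P}
 \sum_{I\in\cp}|I|\,\psi(|I|^{-1})<\infty\quad\text{and}\quad
 \sum_{I\in\cp}|I|\,\psi(|I|^{-2})=\infty .
\end{equation}
Let $\bF$ correspond to $\phi_2=\phi_\cp$, and $\bF'$ to
$\phi_2=\phi_3=\phi_\cp$, all the other staircases being equal to $1$. The
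density $\pi_\cp(u_1,u_2)$ belongs to $\ca(\bF)$, and $\ci_\psi$ is finite on it
by \eqref{eq:P}. Hence $\cj_\psi(\bF)<\infty$. By \eqref{eq:Jstair}, we get
$\cj_\psi(\bF')\leq2\cj_\psi(\bF)<\infty$.

Now let $U$ have density $c\in\ca(\bF')$ in copula coordinates. If $z$ is an
endpoint of an element of $\cp$, then a.s.\
$\{U_3\leq z\}\subset\{U_2\leq z\}\subset\{U_1\leq z\}$, and these events all
have probability $z$. So $c$ gives mass $|I|$ to $I^3$ for each $I\in\cp$.
Lemma~\ref{lem:jensen} and \eqref{eq:P} give $\ci_\psi(c)=\infty$. This
contradicts the equivalence for $\bF'$.
\end{proof}

\subsection{R\'enyi entropies}
Recall $q_d(p)$ from \eqref{eq:q}.

\begin{theo}\label{theo:renyi}
Let $d\geq2$, $1<p\leq\infty$ and $1<q<\infty$.
\begin{itemize}
\item[(a)] If $q<q_d(p)$, there is $C=C(d,p,q)$ such that, for all
$\bF\in\cf_d^0$ and $c\in\ca(\bF)$:
\[
 D_q(c_\bF)\leq\lfloor d/2\rfloor\,D_p(c)+C .
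\]
No smaller factor can replace $\lfloor d/2\rfloor$, whatever the value of $C$.
\item[(b)] If $q>q_d(p)$, there are $\bF^N\in\cf_d^0$ and $c^N\in\ca(\bF^N)$ such
that $\sup_ND_p(c^N)<\infty$ and $D_q(c_{\bF^N})\to\infty$.
\item[(c)] If $d=3$ and $p<2$, so that $q_3(p)=2-1/p$, there are
$\bF\in\cf_3^0$ and $c\in\ca(\bF)$ such that $D_p(c)<\infty$ and
$D_{2-1/p}(c_\bF)=\infty$.
\end{itemize}
\end{theo}

\begin{proof}
We start with the inequality in (a). For $p\geq2$ we have $q_d(p)=q_d(2)$ and
$D_2\leq D_p$, so we may assume $p\leq2$. Let $X$ have density $c_\bF$. For
$Z\geq0$ and $r>0$, write $[Z]_r=\E[Z^r]^{1/r}$, so that
$\mathrm e^{D_q(c_\bF)}=[c_\bF(X)]_{q-1}$. Write $d-1=2n+\eta$ with
$\eta\in\{0,1\}$. By \eqref{eq:kk}:
\[
 c_\bF(X)\leq k_d(X_{d-1},X_d)^\eta\prod_{j=1}^nW_{2j}(X_{2j}).
\]
Formula \eqref{eq:q} reads $1/(q_d(p)-1)=(np+\eta)/(p-1)$. So we can choose
$0<r<1-1/p$ with:
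\[
 \frac1{q-1}\geq\frac nr+\frac\eta{p-1}\cdot
\]
Integrating the tail bound of Corollary~\ref{cor:triple}(a) gives
$[W_{2j}(X_{2j})]_r\leq C\mathrm e^{D_p(c)}$. Proposition~\ref{prop:pair},
applied to the last two components with $\psi(t)=t^{p-1}$, gives
$[k_d(X_{d-1},X_d)]_{p-1}\leq C\mathrm e^{D_p(c)}$. There are
$n+\eta=\lfloor d/2\rfloor$ factors, and H\"older's inequality concludes.

For the sharpness, apply Proposition~\ref{prop:chain} to a single triple
$(1,a,b)$ and to power functions. With $n=d-1-m$, we get for all finite $s>1$:
\begin{equation}\label{eq:single}
 \int c^s\,d\mu\leq4^{d(s-1)}\big(1+ma\,b^{1-s}\big),\qquad
 \int c_\bF^q\,d\mu\geq2^{-n}a\big((2a)^nb^m\big)^{1-q}.
\end{equation}
Take $m=\lfloor d/2\rfloor$ and $a=1/(4d)$. Letting $s\to\infty$ gives
$D_p(c)\leq D_\infty(c)\leq\log(4^d/b)$, while $D_q(c_\bF)\geq m\log(1/b)-C$.
Letting $b\to0$ completes the proof of (a).

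For (b) with $p\leq2$, take $m=\lfloor d/2\rfloor$, $\tau=1/(p-1)\geq1$ and
$b=a/\lfloor a^{1-\tau}\rfloor\in[a^\tau,2a^\tau]$. Then $ab^{1-p}\leq1$, so
$D_p(c)$ is bounded by \eqref{eq:single}. On the other hand:
\[
 \int c_\bF^q\,d\mu\geq C^{-1}a^{1-(n+m\tau)(q-1)}.
\]
This tends to infinity as $a\to0$, because $n+m\tau=1/(q_d(p)-1)$. For $p>2$,
take $m=0$ and $b=a$. Then $D_p(c)\leq d\log4$, and
$\int c_\bF^q\,d\mu\geq C^{-1}a^{1-(d-1)(q-1)}$ tends to infinity because
$q>d/(d-1)$.

For (c), apply Proposition~\ref{prop:lac} with $e_j=1/T_j$, where $T_j$ is the
power of $2$ in $[j^pt_j^{p-1},2j^pt_j^{p-1})$. Let $t_j$ grow so fast that the
hypotheses hold and $t_{j-1}^{p-1}T_j^{p-2}\leq2^{-j}$. As
$\sum_jt_j^{p-1}/T_j<\infty$, we get $\int c^p\,d\mu<\infty$. Finally:
\[
 \int c_\bF^{2-1/p}\,d\mu\geq C^{-1}\sum_{j\geq1}
 \big(t_j^{p-1}/T_j\big)^{1/p}\geq C^{-1}\sum_{j\geq1}\frac1{2j}=\infty .
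 \qedhere
\]
\end{proof}

\begin{rem}
At the critical value $q=q_d(p)$, the inequality in (a) holds for $d=2$, by
Proposition~\ref{prop:pair}, and fails for $d=3$ and $p<2$, by (c). We do not
decide the other critical cases. Part (b) concerns bounds which are uniform in
$\bF$, and does not assert that a single $\bF$ has $D_p(c)<\infty$ and
$D_q(c_\bF)=\infty$. For $d=2$ and $2<p=q<\infty$, Theorem~\ref{theo:class}
shows that there is no such $\bF$.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:pair}}\label{sec:proof-pair}
On $(0,\infty)$, a concave non-decreasing $\psi\geq0$ can be written as
$\psi(t)=\alpha+\beta t+\int\min(t,\lambda)\,\xi(d\lambda)$, with
$\alpha,\beta\geq0$ and a measure $\xi$ on $(0,\infty)$. By monotone convergence
and Fubini's theorem, it is enough to prove that for every $\lambda>0$:
\begin{equation}\label{eq:goal}
 \int c_\bF\min(c_\bF,\lambda)\,d\mu\leq48\int c\min(c,\lambda)\,d\mu .
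\end{equation}
Write $w=w_2$ and $k=k_2=c_\bF$. We may assume that $c(x,y)=0$ for $x>y$.

\emph{Step 1: two differential relations.} Set:
\begin{gather*}
 r(x,y)=\ind_{\{x\leq y\}}\int_y^\infty c(x,z)\,\mu_2(dz),\\
 R(y)=\int r(x,y)^2\,\mu_1(dx),\qquad
 \gamma(y)=\int r(x,y)c(x,y)\,\mu_1(dx).
\end{gather*}
For $\mu_1$-a.e.\ $x$, we have $r(x,x)=1$ and $0\leq r(x,\cdot)\leq1$. By
\eqref{eq:flux}, $\int r(x,y)\,\mu_1(dx)=w(y)$. Hence $0\leq R\leq w$, and
$0\leq\gamma\leq1$ $\mu_2$-a.e. For $\mu_1$-a.e.\ $x$ and all $y$:
\[
 r(x,y)^2=\ind_{\{x\leq y\}}-2\int_{-\infty}^yr(x,z)c(x,z)\,\mu_2(dz).
\]
Integrating in $x$ shows that $R$ is absolutely continuous, with
$dR=d\mu_1-2\gamma\,d\mu_2$.

Let $r^*$, $R^*$ and $\gamma^*$ be the same functions for $k$ in place of $c$.
For $\mu_1$-a.e.\ $x$ we have $r^*(x,y)=w(y)k(x,y)$. Indeed, if $x\leq y$ and
$w>0$ on $[x,y]$, then by \eqref{eq:k}:
\[
 r^*(x,y)=1-\int_x^yk(x,z)\,\mu_2(dz)=\exp\left(-\int_x^y\frac{d\mu_2}w\right).
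\]
Otherwise both sides vanish. So on $\{w>0\}$, that is $\mu_2$-a.e.:
\begin{equation}\label{eq:star}
 \gamma^*=R^*/w\quad\text{and}\quad\int k(x,\cdot)^2\,\mu_1(dx)=R^*/w^2 .
\end{equation}

Let $b=1/\lambda$ and $v=w+b$, and consider the finite measures
$d\nu_i=d\mu_i/v$. Set:
\[
 \rho=\frac{R+b}v\quad\text{and}\quad\sigma=\frac{R^*}v\cdot
\]
These functions are absolutely continuous with values in $[0,1]$. At
$\pm\infty$, $\rho$ tends to $1$ and $\sigma$ tends to $0$. Since
$dv=d\mu_1-d\mu_2$, and $\gamma^*\geq\sigma$ $\mu_2$-a.e.\ by \eqref{eq:star},
we have:
\begin{align}
 d\rho&=(1-\rho)\,d\nu_1+(\rho-2\gamma)\,d\nu_2,\label{eq:drho}\\
 d\sigma&=(1-\sigma)\,d\nu_1+(\sigma-2\gamma^*)\,d\nu_2
 \leq(1-\sigma)\,d\nu_1-\sigma\,d\nu_2.\label{eq:dsigma}
\end{align}

\emph{Step 2: a lower bound for $c$.} Let $S=2\int\gamma\,d\nu_2$, which is
finite. Integrating \eqref{eq:drho} over $\R$ gives:
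\begin{equation}\label{eq:rhoS}
 \int\rho\,d\nu_2\leq S .
\end{equation}
Let $Q=\int c^2\ind_{\{c\leq\lambda\}}\,d\mu$ and
$P=\int c\ind_{\{c>\lambda\}}\,d\mu$. In $S=2\int(rc/v)\,d\mu$, we use the
Cauchy-Schwarz inequality on $\{c\leq\lambda\}$ and the bound $r/v\leq\lambda$
on $\{c>\lambda\}$. Since $\int(r/v)^2\,d\mu\leq\int\rho\,d\nu_2\leq S$, we get:
\[
 S\leq2\sqrt{SQ}+2\lambda P\leq S/2+2Q+2\lambda P .
\]
Hence:
\begin{equation}\label{eq:S}
 S\leq4(Q+\lambda P)=4\int c\min(c,\lambda)\,d\mu .
\end{equation}

\emph{Step 3: an upper bound for $c_\bF$.} On the open set $\{\sigma>\rho\}$,
relations \eqref{eq:drho} and \eqref{eq:dsigma} give
$d(\sigma-\rho)\leq(2\gamma-\sigma-\rho)\,d\nu_2$. The integral of
$d(\sigma-\rho)$ over this set is zero, because $(\sigma-\rho)_+$ is absolutely
continuous and vanishes at $\pm\infty$. So
$\int_{\{\sigma>\rho\}}(\sigma+\rho)\,d\nu_2\leq S$. On the complement we have
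$\sigma+\rho\leq2\rho$. With \eqref{eq:rhoS}, this gives:
\begin{equation}\label{eq:3S}
 \int(\sigma+\rho)\,d\nu_2\leq3S .
\end{equation}
By \eqref{eq:star}, for $\mu_2$-a.e.\ $y$:
\[
 \int k(x,y)\min(k(x,y),\lambda)\,\mu_1(dx)
 \leq\min\left(\frac{R^*(y)}{w(y)^2},\frac1b\right).
\]
Where $w\geq b$, we have $R^*/w^2\leq4\sigma/v$. Where $w<b$, we have
$1/b\leq4b/v^2\leq4\rho/v$. So the left-hand side of \eqref{eq:goal} is at most
$4\int(\sigma+\rho)\,d\nu_2$. Now \eqref{eq:3S} and \eqref{eq:S} give
\eqref{eq:goal}.\qed

\subsection{Proof of Proposition~\ref{prop:triple}}\label{sec:proof-triple}
Replacing $(X_1,X_2,X_3)$ by $(-X_3,-X_2,-X_1)$ exchanges the roles of $w_2$ and
$w_3$. So we may assume that the set $A=\{w_2w_3\leq\epsilon,\ w_3\leq w_2\}$
satisfies $\mu_2(w_2w_3\leq\epsilon)\leq2\mu_2(A)$. If $A$ is empty, take $g=0$.
For $z\in A$, let $b(z)=\max(w_3(z),\epsilon)$. We have on $A$:
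\begin{equation}\label{eq:b}
 \epsilon\leq b\leq\sqrt\epsilon,\qquad w_3\leq b,\qquad b\,w_2\leq\epsilon .
\end{equation}

\emph{Step 1: the test function.} Apply the Vitali covering lemma to the closed
intervals with center $\bF_2(z)$ and radius $2b(z)$, for $z\in A$. It gives a
disjoint subfamily whose five-fold dilates cover $\bF_2(A)$. This subfamily is
finite since $b\geq\epsilon$. Let $z_1<\dots<z_n$ be the corresponding points,
$b_j=b(z_j)$ and $M=\sum_{j<n}b_j$. As $\bF_2$ maps $\mu_2$ to the Lebesgue
measure on $[0,1]$:
\begin{equation}\label{eq:cover}
 \mu_2(A)\leq20\sum_{j\leq n}b_j\leq20(M+\sqrt\epsilon).
\end{equation}
For $j<n$, let $I_j=(z_j,z_{j+1}]$ and $\ell_j=\mu_2(I_j)$. Disjointness gives
$\ell_j\geq2(b_j+b_{j+1})$. By \eqref{eq:b}:
\begin{equation}\label{eq:mu3}
 \mu_3(I_j)=\ell_j+w_3(z_j)-w_3(z_{j+1})\leq3\ell_j/2 .
\end{equation}
Define:
\begin{gather*}
 h(x_2,x_3)=\sum_{j<n}\frac{b_j}{\ell_j}\ind_{I_j}(x_2)\ind_{I_j}(x_3),\qquad
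 N(x_1,x_2)=\sum_{j<n}b_j^2\,\ind_{\{x_1\leq z_j<x_2\}},\\
 g(x)=h(x_2,x_3)\,\ind_{\{x_1\leq x_2,\ N(x_1,x_2)\leq2\epsilon\}}.
\end{gather*}
Then $0\leq g\leq h\leq1/2$.

\emph{Step 2: its mean.} Let $X$ have density $c\in\ca(\bF)$. By \eqref{eq:flux}
and \eqref{eq:b}:
\[
 \P(X_2\in I_j,\,X_3\notin I_j)\leq w_3(z_{j+1})\leq\ell_j/2 .
\]
So $\E[h(X_2,X_3)]\geq M/2$. In the same way:
\[
 \E[N(X_1,X_2)]=\sum_{j<n}b_j^2\,w_2(z_j)\leq\epsilon M .
\]
By Markov's inequality:
\[
 \int cg\,d\mu\geq\frac M2-\frac12\,\P\big(N(X_1,X_2)>2\epsilon\big)
 \geq\frac M4\cdot
\]
With \eqref{eq:cover}, this gives
$\mu_2(w_2w_3\leq\epsilon)\leq160\int cg\,d\mu+40\sqrt\epsilon$.

\emph{Step 3: its norm.} Fix $x_1$. Let $J$ be the set of $j<n$ such that
$g(x_1,\cdot,\cdot)$ does not vanish identically on $I_j\times I_j$. If
$j\in J$, then either $x_1\in I_j$, or:
\[
 x_1\leq z_j\quad\text{and}\quad
 \sum_{i\leq j,\ z_i\geq x_1}b_i^2\leq2\epsilon .
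\]
The first case occurs for at most one index, and $b_j^2\leq\epsilon$ for it.
Using the last display for the largest index of the second kind, we get
$\sum_{j\in J}b_j^2\leq3\epsilon$. By \eqref{eq:mu3}:
\[
 \int g(x_1,x_2,x_3)^2\,\mu_2(dx_2)\mu_3(dx_3)
 \leq\sum_{j\in J}\frac{b_j^2}{\ell_j^2}\cdot\ell_j\cdot\frac{3\ell_j}2
 \leq5\epsilon .
\]
Integrating in $x_1$ ends the proof.\qed

\section{Overview of the notations}\label{sec:overview}

\begin{itemize}
\item[-] $\cf_d^0$: marginals of absolutely continuous ordered vectors in $\R^d$.
\item[-] $\mu_i$, $\mu$: the measure with cdf $\bF_i$, and the product of these
measures.
\item[-] $\ca(\bF)$: densities with respect to $\mu$ of the ordered vectors with
marginals $\bF$.
\item[-] $w_i=\bF_{i-1}-\bF_i$ and $W_i=1/(w_iw_{i+1})$.
\item[-] $c_\bF$, $k_i$: the maximum entropy density and its factors, see
\eqref{eq:k}.
\item[-] Weight: a continuous, non-decreasing, unbounded, doubling function
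$\psi\geq1$; $\theta(t)=\psi(t)/t$.
\item[-] $\ci_\psi(c)=\int c\,\psi(c)\,d\mu$ and
$\cj_\psi(\bF)=\sum_i\int\psi(1/w_i)\,d\mu_i$.
\item[-] \G2, \G3, \G4: the growth conditions of Section~\ref{sec:not}.
\item[-] $D_p$, $q_d(p)$: the R\'enyi divergence from $\mu$, and the critical
exponent \eqref{eq:q}.
\item[-] $\phi_\cp$, $\pi_\cp$: the staircase and the copula density attached to
a partition $\cp$, see Section~\ref{sec:stair}.
\end{itemize}

\end{document}
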